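# Staying Within the Least Peak Error in Linear Sensor Scheduling Can Require Noncomputable Schedules of Positive Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-horizon sensor scheduling for linear Gaussian processes under the peak cost, the limit superior of the trace of the error covariance. If the noise covariances are positive definite and some schedule has bounded error, then periodic schedules approach the optimal cost, and from zero initial covariance some schedule never exceeds it. We ask how complicated an exactly optimal schedule can be forced to be. For every $D$ we construct a stable system with rational data, two vector-valued sensors and a rational optimal cost, in which every optimal schedule has positive topological entropy and a covariance accumulation set of Hausdorff dimension at least $D$. In the same system, no computable schedule stays at or below the optimal cost from some time on. Computable optimal schedules exist, but their overshoot vanishes at no computable rate. The systems have very large state dimension, and the results do not concern the average cost.

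## I. Introduction

A sensor schedule selects one sensor at each time step and thereby steers the error covariance of a Kalman filter. A basic requirement is an error budget: the trace of the covariance must stay below a given number.

Zhao, Zhang, Hu, Abate and Tomlin [1] call a schedule feasible if it respects some finite bound. They show that its covariances approach a compact accumulation set that does not depend on the initial covariance, and that periodic schedules approximate its average cost. They close by naming the limit superior of the trace as a criterion that their results do not cover. We call it the *peak cost*. It equals the largest trace on the accumulation set, and its optimal value turns out to be the least budget that can be kept. When the budget has no slack, how complicated must the schedule and its accumulation set be?

Earlier work bearing on this question falls into three groups: (i) results that support periodic solutions; (ii) examples of aperiodic optimal solutions; and (iii) undecidability theorems.

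In the first group, Mo, Garone and Sinopoli [2] extend periodic approximation to all schedules of finite average cost. Pinto et al. [3] minimize a peak cost in continuous time over periodic policies. For a horseshoe on a surface, Moreira [4] proves that the least limit superior of a smooth function along an orbit is attained on a periodic orbit, for a dense set of functions.

In the second group, Dance and Silander [5] solve a scalar problem with costly observations, in which the optimal actions follow mechanical words. Sturmian sequences also disprove the finiteness conjecture for the joint spectral radius [6]. Such sequences have zero entropy. That conjecture is now known to fail even for binary matrices; see the use of Li's example in [7].

The third group includes theorems on matrix products [8] and on attractors of affine contractions [9], [10]. These concern decision problems over families of instances. Single instances with no computable solution are known for tilings of the plane [11] and for one-dimensional subshifts with infinitely many forbidden words [12].

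We show that one scalar inequality on a rational Riccati recursion can force both positive entropy and noncomputability. We know of no earlier sensor scheduling problem in which either is forced. Theorem 1 gives the positive side: under the assumptions of [1], the optimal peak cost is attained and periodic schedules approach it. Theorem 2 and Corollary 1 give stable rational systems with two sensors, of very large dimension, with the following properties.

- Every optimal schedule has positive entropy, and the Hausdorff dimension of its accumulation set is at least a number prescribed in advance.
- The optimal budget can be kept forever from zero initial covariance. No computable schedule keeps it, even after a finite transient.
- Some computable schedule is optimal, but none approaches the budget at a computable rate.

The construction borrows three ideas. Storing symbols as radix expansions that advance at different speeds comes from [9], [10]. Using last nonzero $p$-adic digits as a scaffold, with a two-dimensional computation indexed by two valuations, comes from Greenfeld and Tao [13], who enforce this structure by tiling equations. The sequence that supplies the entropy is a Toeplitz sequence of the kind studied in [14]. Our contribution is to enforce all of this by a single inequality that is exactly a bound on a Kalman error.

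Section II states the problem. Section III realizes a class of functions as covariance traces. Section IV proves the theorems, and Section V discusses their scope.

**Notation:** $\mathcal A$ is the cone of positive semidefinite matrices, $\mathbb Z_+$ is the set of nonnegative integers, and $\dim_H$ is Hausdorff dimension. For a prime $p$ and an integer $s\ne0$, $\nu_p(s)$ is the exponent of $p$ in $s$, and $\delta_p(s)\in\{1,\dots,p-1\}$ is the residue of $s/p^{\nu_p(s)}$ modulo $p$. Neither changes when a multiple of $p^{\nu_p(s)+1}$ is added to $s$. A set $P\subseteq\{0,1\}^{\mathbb Z_+}$ is *effectively closed* if some Turing machine, given a sequence on an infinite tape, halts exactly when the sequence is not in $P$.

## II. Problem Formulation

The process and its $M$ sensors are
$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t).$$
The noises are independent, white and Gaussian, with covariances $\Phi^w\succ0$ and $\Phi_i^v\succ0$. Let $\lambda_w^-$ be the least eigenvalue of $\Phi^w$. The system is *rational* if all these matrices are rational, and *stable* if $A$ has spectral radius less than one.

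A schedule is a map $\sigma:\mathbb Z_+\to\{1,\dots,M\}$. Starting from $\Sigma_0^\sigma(\phi)=\phi\in\mathcal A$, the prediction error covariance obeys $\Sigma^\sigma_{t+1}=\rho_{\sigma(t)}(\Sigma_t^\sigma)$, where
$$\rho_i(Q)=\Phi^w+AQA^T-AQC_i^T(C_iQC_i^T+\Phi_i^v)^{-1}C_iQA^T .$$
We use the same notation for finite words of sensor indices. A schedule is *feasible* if its covariances are bounded.

**Assumption 1.** A feasible schedule exists.

In a stable system every schedule is feasible. By [1, Lemma 2 and Theorem 1], neither feasibility nor the accumulation set $\mathcal L^\sigma$ of a feasible covariance trajectory depends on $\phi$. Hence neither does the peak cost
$$J(\sigma)=\limsup_{t\to\infty}\operatorname{tr}\Sigma_t^\sigma(\phi),$$
which for feasible $\sigma$ equals $\max_{Q\in\mathcal L^\sigma}\operatorname{tr}Q$.

**Problem 1.** Find a schedule that attains $\beta^*=\inf_\sigma J(\sigma)$.

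Such a schedule is called *optimal*. We measure its complexity by $\dim_H\mathcal L^\sigma$ and by the topological entropy
$$h(\sigma)=\lim_{N\to\infty}\frac1N\log\#\{\text{words of length }N\text{ that occur infinitely often in }\sigma\}.$$
Both vanish for a feasible periodic schedule.

*Remark 1.* An optimal schedule may exceed $\beta^*$ infinitely often, by amounts tending to zero. Staying at or below $\beta^*$ is a stronger requirement, and the difference matters for computability.

## III. The Sequential Riccati Mapping and Its Trace

Each $\rho_i$ is monotone and concave on $\mathcal A$ [1, Lemma 1]. Call a word $\tau$ of length $N$ *$\gamma$-admissible* if $\operatorname{tr}\Sigma_t^\tau(0)\le\gamma$ for all $t\le N$. This is decidable when the system and $\gamma$ are rational.

**Lemma 1.** Let $\gamma\ge\lambda_w^-$, $\eta=1-\lambda_w^-/\gamma$ and $c_0=\|A\|^2/\lambda_w^-$.

1. If $\operatorname{tr}\rho_i(Q)\le\gamma$ and $\epsilon\ge0$, then $\rho_i((1+\epsilon)Q)\preceq(1+\eta\epsilon)\rho_i(Q)$.
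2. If $\operatorname{tr}\Sigma_t^\sigma(\phi)\le\gamma$ for $t_1\le t\le t_2$, then $\sigma(t_1)\cdots\sigma(t_2-1)$ is $\gamma$-admissible. In particular, subwords of $\gamma$-admissible words are $\gamma$-admissible.
3. If $\tau$ is $\gamma$-admissible and has length $N\ge1$, then
$$\Sigma_N^\tau(0)\preceq\Sigma_N^\tau(\phi)\preceq(1+c_0\eta^{N-1}\operatorname{tr}\phi)\,\Sigma_N^\tau(0).$$

*Proof.* Concavity and $\rho_i(0)=\Phi^w$ give $\rho_i((1+\epsilon)Q)\preceq(1+\epsilon)\rho_i(Q)-\epsilon\Phi^w$. Since $\Phi^w\succeq(\lambda_w^-/\gamma)\rho_i(Q)$, part 1 follows. Part 2 is monotonicity. For part 3, use $\rho_i(\phi)\preceq\Phi^w+A\phi A^T\preceq(1+c_0\operatorname{tr}\phi)\rho_i(0)$ and then apply part 1 repeatedly. ∎

Now take a stable system with two sensors. A *history* is a sequence $\omega=(\omega_1,\omega_2,\dots)$ over $\{1,2\}$, where $\omega_n$ is the sensor used $n$ steps ago. Write $S\omega=(\omega_2,\omega_3,\dots)$. All words are $\gamma$-admissible for one finite $\gamma$, so the increasing limit
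$$\Sigma(\omega)=\lim_{N\to\infty}\rho_{\omega_1}\circ\cdots\circ\rho_{\omega_N}(0)$$
exists. By Lemma 1, the convergence is uniform in $\omega$, and this remains true with any fixed $\phi$ in place of $0$.

Let $\Omega^\sigma$ be the set of histories $\omega$ such that every word $\omega_N\cdots\omega_1$ occurs infinitely often in $\sigma$. It is nonempty and compact, satisfies $S\Omega^\sigma=\Omega^\sigma$, and has entropy $h(\sigma)$. Uniform convergence gives
$$\mathcal L^\sigma=\{\Sigma(\omega):\omega\in\Omega^\sigma\}.\tag{1}$$
Since $S\Omega^\sigma=\Omega^\sigma$, there is a two-sided sequence $(\omega_n)_{n\in\mathbb Z}$ all of whose tails $(\omega_{n+1},\omega_{n+2},\dots)$ lie in $\Omega^\sigma$. We call it a *limit sequence* of $\sigma$.

A function of histories is *local* if it is rational-valued and depends on finitely many letters.

**Proposition 1 (Exact Realization).** Let $\lambda\in(0,1)$ be the square of a rational number. Let $f_0,\dots,f_q$ be local functions and $m_0,\dots,m_q$ positive integers, and put
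$$\Psi(\omega)=f_0(\omega)+\sum_{j=1}^q\sum_{k\ge1}\lambda^kf_j(S^{m_jk}\omega).$$
There are a stable rational system with two sensors and a rational $\beta$ such that, for all $\omega$ and $\sigma$,
$$\operatorname{tr}\Sigma(\omega)=\beta+\Psi(\omega),\qquad \dim_H\mathcal L^\sigma\ge\frac{m_0\,h(\sigma)}{\log4}.$$

*Proof.* We use stable rational systems in which the noise covariances are diagonal, each $C_i$ is a diagonal 0–1 matrix, and each column of $A$ has at most one nonzero entry. Thus a sensor reads a set of coordinates, and each coordinate feeds at most one coordinate. Diagonal covariances stay diagonal. Reading a coordinate of variance $V$ with unit noise reduces its variance to $V/(1+V)<1$.

Let $\mathcal R$ be the set of functions that equal $\operatorname{tr}\Sigma(\omega)$, up to a rational constant, for such a system. Direct sums show that $\mathcal R$ is closed under addition. Scaling all noise covariances shows that it is closed under positive rational multiples. So $\mathcal V=\mathcal R\cap(-\mathcal R)$ is a rational vector space containing the rational constants.

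**Step (i): Local functions.** For $\tau\in\{1,2\}^\ell$, define a *detector* with coordinates $\ell,\dots,0$. Coordinate $\ell$ is fresh noise of variance $\Lambda=2^\ell(\ell+1)$. Each coordinate $j\ge1$ feeds $j-1$ with gain one, and is read by sensor $i$ exactly when $i\ne\tau_j$. Coordinate $0$ is never read. All other noise variances are one.

The variance $g_\tau(\omega)$ of coordinate $0$ depends on $\omega_1,\dots,\omega_\ell$. It equals $\Lambda+\ell$ if these letters spell $\tau$, and lies in $(0,\ell+1)$ otherwise. The square matrix of these values is strictly diagonally dominant. Hence the $g_\tau$ span all local functions of the first $\ell$ letters.

The variance of coordinate $j$ depends only on which of the equalities $\omega_i=\tau_{j+i}$, $1\le i\le\ell-j$, hold. Its sum over all $\tau$ is therefore independent of $\omega$. So the negative of one detector's trace is, up to a constant, the sum of the other detectors' traces, and each trace lies in $\mathcal V$. It differs from $g_\tau$ by a function of $\ell-1$ letters. By induction on $\ell$, every local function lies in $\mathcal V$.

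**Step (ii): Discounted sums.** Add a *ring* of $m$ unread coordinates with unit process noise. Each feeds the next with gain one, except that the last feeds the first with gain $\sqrt\lambda$. Let coordinate $0$ of the detector also feed the first, with gain one. The system is stable, and the ring variances are
$$\text{const}+\sum_{k\ge0}\lambda^kg_\tau(S^{1+j+mk}\omega),\qquad 0\le j<m.\tag{2}$$
Up to a constant their sum is $\mathsf Rg_\tau$, where $\mathsf Rg=\sum_{n\ge0}\lambda^{\lfloor n/m\rfloor}g\circ S^{n+1}$. Summing over $\tau$ again gives a constant. With Step (i), this shows that $\mathsf Rg\in\mathcal V$ for every local $g$. For local $f$,
$$\mathsf R(f\circ S^{m-1}-f\circ S^m)=f\circ S^m-(1-\lambda)\sum_{k\ge2}\lambda^{k-2}f\circ S^{mk}.$$
Thus $\sum_{k\ge1}\lambda^kf\circ S^{mk}\in\mathcal V$, and so $\Psi\in\mathcal V$.

**Step (iii): Dimension.** Append the two detectors with $\ell=1$, each with a ring of length $m_0$ and with $1/4$ in place of $\lambda$. This adds a constant to the trace. Suppose $\omega$ and $\omega'$ first differ at index $n$. The detector outputs, if $n=1$, or formula (2), if $n\geq2$, give
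$$\|\Sigma(\omega)-\Sigma(\omega')\|\ge c_14^{-n/m_0}$$
with a constant $c_1>0$. So the map $\Sigma(\omega)\mapsto\sum_n\omega_n4^{-n}$ is well defined and Hölder with exponent $m_0$.

By (1), it sends $\mathcal L^\sigma$ onto a closed subset of the circle that is invariant under multiplication by $4$ and has entropy $h(\sigma)$. Such a set has Hausdorff dimension $h(\sigma)/\log4$ [15, Proposition III.1]. The Hölder bound makes this at most $\dim_H\mathcal L^\sigma/m_0$. ∎

## IV. Main Results

### A. Attainment and Periodic Approximation

The first theorem holds without stability. Its second part is the peak-cost counterpart of the approximation of the optimal average cost in [1].

**Theorem 1.** Under Assumption 1:

1. Some schedule satisfies $\operatorname{tr}\Sigma_t^\sigma(0)\le\beta^*$ for all $t$.
2. The infimum of $J$ over periodic schedules is $\beta^*$.
3. If the system and $\beta^*$ are rational, some computable schedule is optimal.

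*Proof.* 1) By Lemma 1, for each $N$ there is a $(\beta^*+1/N)$-admissible word of length $N$. Take a limit point of these words.

2) Fix $\gamma>\beta^*$ and $\epsilon>0$. Discarding an initial segment of a nearly optimal schedule gives a schedule $\sigma$ and a trajectory $Q_t\succeq\Phi^w$ with $\operatorname{tr}Q_t\le\gamma$ for all $t$. Choose $\epsilon'>0$ with $(1+\eta\epsilon)(1+\epsilon')\le1+\epsilon$. By compactness, $Q_{t_2}\preceq(1+\epsilon')Q_{t_1}$ for some $t_1<t_2$.

Repeat the block $\sigma(t_1)\cdots\sigma(t_2-1)$, starting from $(1+\epsilon)Q_{t_1}$. By Lemma 1, after $j$ steps of the first period the covariance is at most $(1+\eta^j\epsilon)Q_{t_1+j}$. At the end of the period it is at most $(1+\epsilon)Q_{t_1}$. By monotonicity these bounds hold in every period, so the cost is at most $(1+\epsilon)\gamma$.

3) Here "admissible" means $\beta^*$-admissible. Suppose that for each $N$, all sufficiently late blocks of length $N$ in $\sigma$ are admissible. Lemma 1 gives
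$$\operatorname{tr}\Sigma^\sigma_{t+N}\le\beta^*(1+c_0\eta^{N-1}\operatorname{tr}\Sigma^\sigma_t)$$
for large $t$. Hence $J(\sigma)\le\beta^*/(1-\beta^*c_0\eta^{N-1})$ for large $N$, and $\sigma$ is optimal. We compute such a schedule.

Let $G_N$ be the graph whose vertices are the admissible words of length $N$. Each admissible word of length $N+1$ is an edge from its prefix to its suffix, and following the edge appends its last letter. Consider the strongly connected components that contain an edge. By part 1, every $G_N$ has one. Deleting first letters maps each component of $G_{N+1}$ into one of $G_N$. The components thus form a computable infinite tree with finite levels.

Order the children of each node, and let $H_N$ be the leftmost node of depth $N$. Its ancestor at a fixed depth moves only to the right as $N$ grows, so this ancestor is eventually constant.

Suppose the schedule built so far ends with a vertex of $H_N$. Let $H$, of depth $n$, be the deepest common ancestor of $H_N$ and $H_{N+1}$. Choose a closed walk of length at least $N+1$ in $H_{N+1}$. Walk within $H$ to the start of its image, and follow that image. The schedule now ends with a vertex of $H_{N+1}$, and every new block of length $n$ is admissible. Since $n\to\infty$ with $N$, the result follows. ∎

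### B. From Rules to Error Budgets

Let $\Gamma$ be a finite alphabet. A *rule* consists of a *guard* $\Gamma_0\subseteq\Gamma$ and finitely many functions $f_m:\Gamma\to\mathbb Z$, indexed by positive integers $m$. For a configuration $\xi:\mathbb Z\to\Gamma$, the *digits* of the rule at position $t$ are
$$d_k=\sum_mf_m(\xi(t+mk)),\qquad k\ge1.$$
The rule *fails* at $t$ if $\xi(t)\in\Gamma_0$ and the first nonzero digit exists and is positive.

A *rule system* is a finite list of rules together with a set of allowed pairs $(\xi(s),\xi(s+1))$. A configuration is *valid* if all its adjacent pairs are allowed and no rule fails anywhere.

**Lemma 2.** For every rule system there are an injective code $\Gamma\to\{1,2\}^L$ and a function $\Psi$ as in Proposition 1 with the following property. A two-sided sequence has $\Psi\le0$ on all its tails if and only if it is a shift of the encoding of a valid configuration. In that case $\Psi=0$ on some tail.

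*Proof.* Number the letters $1,\dots,|\Gamma|$. Take $L\ge|\Gamma|+4$ larger than the number of rules. Add trivial rules, with guard $\Gamma$ and zero digits, until there are $L$ rules, and number them $0,\dots,L-1$. Encode letter $j$ by the word $2\,2\,1^j\,2\,1^{L-j-3}$. In a concatenation, $22$ occurs exactly at the starts of code words.

A word of length $3L$ is *legal* if it occurs in the encoding of four letters whose adjacent pairs are allowed. A legal word contains $22$, and a legal word that starts with $22$ consists of three code words. So a two-sided sequence has only legal windows exactly when it is a shifted encoding of a configuration whose pairs are allowed.

If $\omega$ begins with a legal word, let $e\in\{0,\dots,L-1\}$ be the number of letters before the first $22$, and let $a$ be the letter encoded there. Define $\hat f_m(\omega)$ to be the value $f_m(a)$ for rule $e$, taking absent functions to be zero. Put $\hat f_0(\omega)=0$ if $a$ lies in the guard of rule $e$, and $\hat f_0(\omega)=-1$ otherwise. If $\omega$ does not begin with a legal word, put $\hat f_0(\omega)=1$ and $\hat f_m(\omega)=0$ for $m\ge1$.

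Choose a positive integer $B\ge\sum_{m\ge1}\max|\hat f_m|$, set $\lambda=(2B)^{-2}$, and define
$$\Psi(\omega)=\hat f_0(\omega)+\sum_{k\ge1}\lambda^k\sum_{m\ge1}\hat f_m(S^{Lmk}\omega).$$
The inner sums are integers of modulus at most $B$, and $B\lambda/(1-\lambda)<1$. So the series has modulus less than one and has the sign of its first nonzero term. In particular, an illegal window makes $\Psi$ positive.

On an encoding, $S^L$ preserves $e$ and advances the decoded position by one. The inner sums are therefore the digits of rule $e$ at the decoded position, and $\Psi>0$ exactly when that rule fails there. Every pair of a rule and a position arises from some tail. A trivial rule gives $\Psi=0$. ∎

### C. A Rule System That Forces Computation

We use the primes $5,7,17,23$, and write $K$ for their product. For each $u\geq1$ coprime to $35$, the positions $5^i7^ju$ will hold a run of a Turing machine, with $i$ as the tape cell and $j$ as time. The primes $17$ and $23$ let this run recognize $u$ and check a bit stored there.

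For $u\ge1$, let $\pi(u)$ be the least power of $17$ exceeding $u$ times the least power of $23$ exceeding $u$. Then $\pi(u)\ge\max(391,u^2)$, and $\pi(u)$ divides $\pi(u')$ when $u\le u'$.

**Lemma 3.** There is a computable binary sequence $(F(u))_{u\ge1}$ such that:

1. $F(u)=0$ unless $u$ is coprime to $K$.
2. $F(u')=F(u)$ if $u,u'$ are coprime to $35$ and $u'\equiv u\pmod{\pi(u)}$.
3. $F$ contains at least $2^{N/2}$ distinct words of each length $N$.

*Proof.* Let $\kappa(u)\le u$ be the least $k\ge1$ with $u\equiv k\pmod{\pi(k)}$. If $u'\equiv u\pmod{\pi(u)}$, then $u$ and $u'$ satisfy the same such congruences for all $k\le u$, so $\kappa(u')=\kappa(u)$.

If $\kappa(u)\ne u$, then $u=k+j\pi(k)$ for some $j,k\ge1$. These numbers have upper density at most
$$\sum_k\frac1{\pi(k)}\le\frac{19}{391}+\frac1{19}<0.11.$$
The integers coprime to $K$ have density $8448/13685>0.61$. So the set $U$ of those with $\kappa(u)=u$ has lower density above $1/2$. For each $N$, there are therefore arbitrarily distant intervals of length $N$ with at least $N/2$ points of $U$.

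Set $F(u)=\chi(\kappa(u))$ if $u$ is coprime to $K$, and $F(u)=0$ otherwise. Parts 1 and 2 hold for any binary function $\chi$, because $391$ divides $\pi(u)$.

For $N=1,2,\dots$, select $2^{\lceil N/2\rceil}$ intervals as above, each to the right of all those selected earlier. Put $\chi=0$ except at the points of $U$ in selected intervals, and treat the intervals from left to right. The word of $F$ on an interval depends only on $\chi$ up to its right end. Since $F=\chi$ on $U$, at least $2^{\lceil N/2\rceil}$ different words are available. Choose one not used on an earlier interval of the same length. This procedure is effective and gives part 3. ∎

For $u\ge1$ and $i\geq0$, put $e_i(u)=\big(\delta_{17}(5^iu+1),\,\delta_{23}(5^iu+1)\big)$.

**Lemma 4.** Let $u,u'\ge1$, with $u$ coprime to $K$. If $e_i(u')=e_i(u)$ for all $i\le\pi(u)$, then $u'\equiv u\pmod{\pi(u)}$.

*Proof.* The number $5$ is a primitive root modulo $17$ and $23$. Since $5^{16}\equiv205\pmod{17^2}$ and $5^{22}\equiv323\pmod{23^2}$, it is a primitive root modulo all their powers.

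Suppose the conclusion fails. Then for some $r\in\{17,23\}$, with $n=\nu_r(u'-u)$, the power $r^{n+1}$ divides $\pi(u)$. For $0\le i<r^n(r-1)$, the numbers $5^iu$ run once through the units modulo $r^{n+1}$. At least $r-2$ of these indices satisfy $\nu_r(5^iu+1)=n$, and at most one satisfies $r^{n+1}\mid5^iu'+1$. So for some such $i$, the numbers $5^iu+1$ and $5^iu'+1$ and their difference all have valuation $n$. Their values of $\delta_r$ differ, a contradiction. ∎

**The machine.** Fix an effectively closed set $P$. Let $\mathcal M$ be a deterministic Turing machine with a one-way infinite tape and two initial states $q_0,q_1$. Its head starts at cell $0$ and never leaves the tape. Cell $i$ holds an input $(b_i,e_i)$, where $b_i\in\{0,1\}$ and $e_i\in\{1,\dots,16\}\times\{1,\dots,22\}$, together with blank work space. Started in $q_z$, the machine interleaves two searches, and halts exactly when one of the following holds:

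- $(b_i)_{i\geq0}\notin P$;
- some $u\geq1$ coprime to $K$ has $F(u)\ne z$ and $e_i=e_i(u)$ for all $i\le\pi(u)$.

Let $T(i,j)$ be the content of cell $i$ at time $j$, including the state if the head is there. With $T(-1,j)=\#$, there is a finite table $\Delta$ such that
$$T(i,j+1)=\Delta\big(T(i-1,j),T(i,j),T(i+1,j)\big).$$
So $T(i,j)$ depends only on the initial state and the input cells $0,\dots,i+j$. Extend $\Delta$ arbitrarily to all triples. Identify the symbols with distinct integers in $[0,B_0)$, where $B_0$ is an integer.

**The alphabet and the allowed pairs.** A letter $\xi(s)$ consists of a clock $c(s)\in\mathbb Z/K$, a marker $\mu_p(s)\in\{1,\dots,p-1\}$ for each of the four primes, two bits $b(s),z(s)$, and three machine symbols $a(s)=(a_-(s),a_0(s),a_+(s))$. The allowed pairs express the following conditions.

- (P1) $c(s+1)=c(s)+1$. If $p\nmid c(s)$, then $\mu_p(s)\equiv c(s)\pmod p$.
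- (P2) $z(s)=0$ unless $c(s)$ is coprime to $K$.
- (P3) $a_0(s)$ contains no halting state. If $5\nmid c(s)$, then $a_-(s)=\#$.
- (P4) If $7\nmid c(s)$, then $a_0(s)$ is the initial cell with input $\big(b(s),(\mu_{17}(s+1),\mu_{23}(s+1))\big)$. It carries the head exactly when $5\nmid c(s)$, and then the state is $q_{z(s)}$.

**The rules.** There are three families.

(R1) For each of the four primes $p$, take all $j,m\in\{1,\dots,p-1\}$ with $j+m\ne p$. Let $g$ be $0$ at $m$, $-1$ at $j+m\bmod p$, and $1$ elsewhere. The guard is $p\mid c(t)$ and $\mu_p(t)=j$. The digits are
$$g(\mu_p(t+pmk))-g(\mu_p(t+mk)).$$
Write $\theta^p_k$ for these digits when $m=j=\mu_p(t)$, which is permitted because $p$ is odd. Note that $|\theta_k^p|\le2$. A rule below that uses $\theta^p_k$ stands for finitely many rules, whose guards specify the markers at $t$.

(R2) For $m\in\{2,3,4,6\}$ and each sign, the guard is $5\mid c(t)$ and the digits are
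$$\theta^5_k\pm3\big(b(t+mk)-b(t+k)\big).$$

(R3) The guard is $c(t)=0$. The digits are $B_0\sum_p\theta^p_k\pm E_k$, for each sign and each of the three choices
$$E_k=a_0(t+k)-a_-(t+5k),\qquad E_k=a_+(t+k)-a_0(t+5k),$$
$$E_k=\Delta(a(t+k))-a_0(t+7k).$$

Using both signs turns a comparison into an equation. A negative marker digit ends the comparison, so each position imposes its equations only up to a distance set by the markers.

We will use one observation repeatedly. Let $n\geq1$, and suppose that $\mu_p(t+s)=\delta_p(s)$ for all $s\ge1$ not divisible by $p^n$. Since $\delta_p(pmk)=\delta_p(mk)$ and $g(m)=0$, the digits of (R1) at $t$ satisfy
$$d_k=0\quad(k<p^{n-1}),\qquad d_{p^{n-1}}=g(\mu_p(t+mp^n)).\tag{3}$$

**Lemma 5 (Markers).** Let $\xi$ be valid. For each of the four primes $p$ and each $n\ge1$, there is a residue $\alpha_{p,n}$ modulo $p^n$ such that
$$\mu_p(s)=\delta_p(s-\alpha_{p,n})\quad\text{whenever }s\not\equiv\alpha_{p,n}\pmod{p^n}.$$
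These residue classes are nested, and $\alpha_{p,1}$ is the class on which $p\mid c$. The class $\alpha_{p,n}$ can be located effectively in any $p^n$ consecutive letters.

*Proof.* The case $n=1$ is (P1). Assume the claim for $n$, fix an integer $\alpha$ in the class $\alpha_{p,n}$, and put
$$Y(i)=\mu_p(\alpha+p^ni),\qquad\zeta(i)=i-Y(i)\bmod p.$$
Then $\zeta(i)\not\equiv i$. Let $i'=i+m$ with $0<m<p$. Either $Y(i)+m=p$, or (R1) applies at $\alpha+p^ni$ and (3) gives $Y(i')\equiv m$ or $Y(i')\equiv Y(i)+m$. These three cases say, respectively,
$$\zeta(i)\equiv i',\qquad\zeta(i')\equiv i,\qquad\zeta(i')=\zeta(i).$$

Identify $p$ consecutive indices with $\mathbb Z/p$. Every unordered pair on which $\zeta$ differs has the form $\{i,\zeta(i)\}$, so there are at most $p$ such pairs. Suppose every fiber of $\zeta$ had size at most $p-2$. Each index would then lie in at least two such pairs, and hence in exactly two. All nonempty fibers would have size $p-2$, which is impossible because $p-2$ does not divide $p$ for $p\geq5$.

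So some value $i_0$ is taken at least $p-1$ times, necessarily at the indices $i\not\equiv i_0$. Adjacent windows share at least $p-3>0$ indices at which both take their majority values. Thus $i_0$ is the same for all windows, and $Y(i)\equiv i-i_0$ whenever $i\not\equiv i_0$.

Take $\alpha_{p,n+1}=\alpha+p^ni_0$. Any $p^{n+1}$ consecutive letters contain $p$ consecutive values of $Y$, and these determine $i_0$. ∎

For $n\ge0$, define *level $n$* to be the set of positions $\alpha_{5,n+1}+5^ni$ with $5\nmid i$.

**Proposition 2.** If $P\ne\emptyset$, a valid configuration exists. In every valid configuration:

1. The bit $b$ has a constant value $b_n$ on level $n$, and $(b_n)_{n\ge0}\in P$.
2. Every finite word of $F$ occurs in the sequence $z$.

*Proof.* We first show that the bits are constant on levels, then recover the computations, and finally construct a valid configuration.

**Step (i): Constant bits.** Let $\xi$ be valid and $t\equiv\alpha_{5,n+1}\pmod{5^{n+1}}$. By (3), $\theta_k^5=0$ for $k<5^n$. Suppose $b(t+mk)\ne b(t+k)$ for some $k\le5^n$, and take the least such $k$. For one of the signs, the first nonzero digit of (R2) is positive, which is impossible. Hence $b$ agrees at the positions $t+m5^n$, $m=1,2,3,4,6$. The last of these is the first such position for $t+5^{n+1}$. So $b$ is constant on level $n$.

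**Step (ii): The computations.** By the Chinese remainder theorem, choose $t_n\equiv\alpha_{p,n}\pmod{p^n}$ for all four primes. Then $c(t_n)=0$, and all $\theta^p_k$ at $t_n$ vanish for $k<5^{n-1}$. The two signs in (R3) force $E_k=0$ for these $k$.

Pass to a limit point of the shifts $\xi(t_n+\cdot)$. It satisfies (P1)–(P4), and for all $s\ge1$,
$$c(s)=s\bmod K,\qquad\mu_p(s)=\delta_p(s),\qquad b(s)=b_{\nu_5(s)},\tag{4}$$
$$a_-(5s)=a_0(s),\qquad a_+(s)=a_0(5s),\qquad a_0(7s)=\Delta(a(s)).$$
Fix $u\geq1$ coprime to $35$. By these equations, (P3) and (P4), the array $T(i,j)=a_0(5^i7^ju)$ is the run of $\mathcal M$ from $q_{z(u)}$ on the input $(b_i,e_i(u))_{i\geq0}$. By (P3) it never halts. Therefore $(b_i)\in P$, and $z(u)=F(u)$ if $u$ is coprime to $K$.

With (P2), this gives $z=F$ on the positive integers. Every finite word of the limit occurs in $\xi$, so both assertions follow.

**Step (iii): Existence.** Choose $(b_i)\in P$. For $u\geq1$ coprime to $35$, let $T_u$ be the run from $q_{F(u)}$ on $(b_i,e_i(u))_{i\geq0}$. It never halts. Indeed, if the input matches that of some $v$ coprime to $K$ up to index $\pi(v)$, then Lemmas 4 and 3 give $F(u)=F(v)$.

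For $s=5^i7^ju\ge1$, define the letter at $s$ by (4) and
$$z(s)=F(s),\qquad a(s)=\big(T_u(i-1,j),T_u(i,j),T_u(i+1,j)\big).$$
Conditions (P1)–(P4) hold. We check the rules at each $t\ge1$.

For (R1), let $n=\nu_p(t)\ge1$. Formula (3) applies, and $\delta_p(t+mp^n)\equiv\delta_p(t)+m$. So the first nonzero digit is $-1$, at $k=p^{n-1}$.

For (R2), let $k\le5^{\nu_5(t)-1}$. Both $t+k$ and $t+mk$ have $5$-adic valuation $\nu_5(k)$. Their bits agree, so the first nonzero digit is again $-1$.

For (R3), let $K\mid t$ and $R=\min_pp^{\nu_p(t)-1}$. The sum $\sum_p\theta_k^p$ vanishes for $k<R$ and is at most $-1$ at $k=R$. Since $|E_k|<B_0$, it suffices to show that $E_k=0$ for $k<R$.

Write $k=5^i7^ju$ with $u$ coprime to $35$. Then $\nu_5(t)\ge i+2$ and $\nu_7(t)\ge j+2$. For $m\in\{1,5,7\}$,
$$t+mk=m\,5^i7^ju_m,\qquad u_m=u+\frac{t}{m\,5^i7^j}.$$
The last fraction is divisible by $35$, so $u_m$ is coprime to $35$. For $r\in\{17,23\}$ it is also divisible by $r^{\nu_r(t)}$, and
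$$r^{\nu_r(t)}\ge17R>5k+1\ge5^{i+j+1}u+1.$$
It follows that $u_m\equiv u\pmod{\pi(u)}$, so $F(u_m)=F(u)$. It also follows that $e_l(u_m)=e_l(u)$ for $l\le i+j+1$. Hence $T_{u_m}$ agrees with $T_u$ at $(i,j)$, $(i+1,j)$ and $(i,j+1)$. The three choices of $E_k$ are
$$T_{u_1}(i,j)-T_{u_5}(i,j),\quad T_{u_1}(i+1,j)-T_{u_5}(i+1,j),\quad T_{u_1}(i,j+1)-T_{u_7}(i,j+1),$$
and all vanish.

Rules look only to the right, and every failure is witnessed by finitely many letters. Any limit point of the left shifts of this one-sided sequence is therefore a valid two-sided configuration. ∎

### D. Complexity of the Optimal Schedules

We can now prove the main result.

**Theorem 2 (Forced Complexity).** Let $P$ be a nonempty effectively closed set and $D$ a positive integer. There is a stable rational system with two vector-valued sensors and rational $\beta^*$ such that:

1. Every optimal schedule has $h(\sigma)>0$ and $\dim_H\mathcal L^\sigma\ge D$.
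2. Suppose that a schedule $\sigma$, a matrix $\phi\in\mathcal A$ and a nonincreasing rational sequence $\epsilon(t)\to0$ satisfy
$$\operatorname{tr}\Sigma_t^\sigma(\phi)\le\beta^*+\epsilon(t)\qquad\text{for all }t.\tag{5}$$
Then an algorithm with access to $\sigma$ and $\epsilon$ computes a member of $P$.

*Proof.* Apply Lemma 2 to the rule system above. Then apply Proposition 1 with $m_0=4LD$, so that $\operatorname{tr}\Sigma(\omega)=\beta+\Psi(\omega)$. We identify the optimal cost and then prove the two assertions.

**Step (i): The optimal cost.** Let $(\omega_n)_{n\in\mathbb Z}$ encode a valid configuration, and put $\sigma(t)=\omega_{-t}$. By monotonicity,
$$\Sigma_t^\sigma(0)\preceq\Sigma(\omega_{1-t},\omega_{2-t},\dots),$$
so $\beta^*\le\beta$. Conversely, suppose $J(\sigma)\le\beta$. By (1), $\Psi\le0$ on $\Omega^\sigma$. Lemma 2 shows that every limit sequence of $\sigma$ encodes a valid configuration and has a tail with $\Psi=0$. Thus $J(\sigma)=\beta$, and $\beta^*=\beta$.

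**Step (ii): Entropy and dimension.** Let $\sigma$ be optimal. By Proposition 2 and Lemma 3, a valid configuration contains at least $2^{N/2}$ words of length $N$. A limit sequence of $\sigma$ therefore contains at least $2^{N/2}$ words of length $LN$. Hence $h(\sigma)\ge(\log2)/(2L)$. Proposition 1 gives $\dim_H\mathcal L^\sigma\ge m_0/(4L)=D$.

**Step (iii): Decoding.** Put $N_n=(5^{n+1}+1)L$. Any window of length $N_n$ in the encoding of a valid configuration contains $5^{n+1}$ complete code words. By Lemma 5 one can locate level $n$ in them and read $b_n$. Fix maps $\mathrm{dec}_n:\{1,2\}^{N_n}\to\{0,1\}$, computable uniformly in $n$, that return $b_n$ on the reversals of all such windows.

We claim that for each $n$ there is an $N\geq1$ with the following property. In every $(\beta+1/N)$-admissible word of length $2N+N_n+1$, the map $\mathrm{dec}_n$ agrees on the two central windows of length $N_n$.

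Otherwise, a limit of centered counterexamples is a two-sided schedule all of whose blocks are $\beta$-admissible. All its histories satisfy $\operatorname{tr}\Sigma(\omega)\le\beta$, so its reversal encodes a valid configuration. Yet $\mathrm{dec}_n$ differs on two of its windows, contrary to Proposition 2. This proves the claim.

The property is decidable for each $N$, so a suitable $N$ can be found by search. Next find $t_0$ with $\epsilon(t_0)\le1/N$. By (5) and Lemma 1, all blocks of $\sigma$ starting at or after $t_0$ are $(\beta+1/N)$-admissible. So $\mathrm{dec}_n$ has a single value on all windows starting at or after $t_0+N$. Output this value as bit $n$.

By (5), $\sigma$ is optimal. Fix one of its limit sequences. It encodes a valid configuration, and its reversed windows occur arbitrarily late in $\sigma$. The output is therefore the sequence $(b_n)$ of that configuration, which lies in $P$. ∎

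**Corollary 1.** For every $D$, the system in Theorem 2 can be chosen so that, in addition:

1. Some schedule satisfies $\operatorname{tr}\Sigma_t^\sigma(0)\le\beta^*$ for all $t$.
2. For any $\phi$, no computable schedule satisfies $\operatorname{tr}\Sigma_t^\sigma(\phi)\le\beta^*$ for all large $t$. An algorithm using fair coin tosses produces such a schedule with probability zero.
3. Computable optimal schedules exist. For each of them and each $\phi$, the overshoot $\sup_{s\ge t}\operatorname{tr}\Sigma_s^\sigma(\phi)-\beta^*$ is bounded by no computable rational sequence tending to zero.

*Proof.* Let $P$ consist of the sets that separate two disjoint, recursively enumerable, recursively inseparable sets. It is nonempty and effectively closed, and it has no computable member. By [16, Theorem 5.3], the binary sequences that compute a member of $P$ form a null set for the fair-coin measure.

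Part 1 and the existence statement in part 3 follow from Theorem 1. A schedule that eventually keeps the budget satisfies (5) with an eventually zero, hence computable, sequence $\epsilon$. It therefore computes a member of $P$, which proves part 2. Finally, the running minimum of a computable bound on the overshoot would be a computable $\epsilon$ satisfying (5). With a computable schedule, this would give a computable member of $P$. ∎

## V. Discussion and Conclusions

Periodic approximation of the optimal cost extends from the average cost to the peak cost. Under Assumption 1, any positive slack in the budget allows a periodic schedule with a finite accumulation set. With no slack, even for a stable rational system with two sensors, every optimal schedule may have positive entropy and an accumulation set of large Hausdorff dimension. Keeping the budget may then be impossible for every algorithm, although an algorithm can meet it in the limit.

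The systems constructed here have very large state dimension and rely on exact cancellation between rings of different lengths. We do not claim that the behavior survives perturbation of the data. Nor does the proof apply to the average cost, under which the negative values of $\Psi$ can compensate for the positive ones. It would be interesting to find the least dimension in which the peak cost forces positive entropy, and to decide whether the average cost of [1] can force it at all.
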